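# The planning depth needed to close the loop sooner in networked optimal control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A networked controller that plans $L$ steps ahead and sends the whole sequence earns, per step, at least the smallest optimal $L$-step mean reward over all states. Replanning sooner can destroy this guarantee. We ask how much deeper the controller must look to keep it. The plant is deterministic, rewards are bounded and discounted, and there are finitely many actions, at least three. The controller sees only a finite lookahead tree and keeps no memory between transmissions. For a transmission period $m<L$, the necessary and sufficient depth is exactly $2(L-\gcd(L,m))$. We also determine the depth for longer periods and for self-triggered guarantees, and attain it by nested optimistic planning. For the long-run average reward with replanning at every step, we find the order of the loss when the depth is at least $L$ but insufficient. In that setting our planner also asymptotically halves the best worst-case optimality gap achievable with nonincreasing reward weights at the same depth.**

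## I. Introduction

Buşoniu, Postoyan and Daafouz [1] use optimistic planning (OP) [2] to control a nonlinear plant over a network. At each transmission, the controller searches the tree of action sequences and sends an initial part of the best one. They observe that sending a shorter part, and so closing the loop sooner, can lower the return even with a perfect model. Their near-optimality bound, $\gamma^d/(1-\gamma)$ for depth $d$ and discount $\gamma$, does not register this effect. It also says little when $d$ is small compared with $1/(1-\gamma)$.

In that regime, complete sequences have a more useful guarantee. If every state offers $L$ actions with mean reward at least $\lambda$, then sending optimal $L$-step sequences earns at least $\lambda$ per step. We call the largest such $\lambda$ the *floor*. A controller that replans sooner can fall far below the floor, because it may postpone the same action forever. This raises the question of this paper: *how much extra depth pays for closing the loop sooner?*

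We answer it exactly for memoryless planners, a class that contains the clock-triggered algorithm of [1]. With period $m<L$, the depth is $2(L-\gcd(L,m))$. Halving the period is therefore free, while replanning at every step nearly doubles the depth. The upper bound comes from a new way to select a sequence from the tree. The lower bound holds for every selection rule.

Postponement is known in economic model-predictive control. Müller and Grüne [3] prevent it by applying as many actions as the period of the optimal orbit. Schwenkel et al. [4], [5] replan at every step but use decreasing weights on the predicted rewards, and prove asymptotic guarantees under dissipativity and controllability. Scherrer and Lesner [6] show that periodic policies have better error bounds than stationary ones in approximate dynamic programming. None of these works determines the depth at which frequent replanning recovers the guarantee of complete sequences.

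The best general rate we know for replanning at every step comes from anchored value iteration. Started from zero, it is a weighted planner, and Lee and Ryu [7, Corollary 2] give it an average-reward gap of at most $4H/d$, where $H$ is the span of the bias function. We obtain $2H/(d+1)$, and show that no nonincreasing weights can improve the constant 4 asymptotically.

Two further ideas are related. Floors resemble the window objectives of Chatterjee et al. [8], whose strategies are computed from the whole model. The benefit of a clock has been studied for online algorithms with a bounded view of the past [9].

Section II gives the background. Section III presents the planner and the exact depth, Section IV treats the long-run average reward, and Section V concludes.

## II. Background

### A. Optimal control problem

The plant is $x_{k+1}=f(x_k,u_k)$, on an arbitrary state space, with rewards $r_{k+1}=\rho(x_k,u_k)$.

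*Assumption 1:* The action set $U$ is finite, and rewards lie in $[0,1]$.

The return is $\sum_{k\ge0}\gamma^k r_{k+1}$ with $\gamma\in(0,1)$, and its optimal value is $V^*(x)$. We also allow $\gamma=1$, in which case performance is the long-run average $\liminf_T \frac1T\sum_{k=1}^T r_k$. For an action sequence applied from $x$, write

$$\ell_n=\sum_{k=0}^{n-1}\gamma^k r_{k+1},\qquad \sigma_n=\sum_{k=0}^{n-1}\gamma^k .$$

The *mean reward* of the first $n$ actions is $\ell_n/\sigma_n$. Their *surplus* relative to a level $\lambda$ is $S_n=\ell_n-\lambda\sigma_n$. Let $V_n(x)$ be the largest value of $\ell_n$.

### B. Optimistic planning

Let $\gamma<1$. A node of depth $n$ in the tree of action sequences has the upper bound $b=\ell_n+\gamma^n/(1-\gamma)$. OP repeatedly expands a leaf with the largest $b$, and we stop it when it first selects a node of a given target depth.

Since $b$ is nonincreasing along paths, the first node selected at each depth $n$ attains $V_n(x)$ (see also [10]). Moreover, OP selects only nodes with $b\ge V^*(x)$. These belong to the near-optimal tree

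$$\mathcal T^*(x)=\{\text{nodes of any depth } n:\ V^*(x)-\ell_n-\gamma^nV^*(x_n)\le\gamma^n/(1-\gamma)\}.$$

Clock-triggered OP (COP) [1] sends the first $m$ actions of a sequence attaining $V_d(x)$, and replans after $m$ steps.

### C. The guarantee of complete sequences

Let $\Lambda$ be a finite nonempty set of positive sequence lengths, with $L=\max\Lambda$. Define the floor

$$\lambda_\Lambda=\inf_x\ \max_{n\in\Lambda}\ V_n(x)/\sigma_n ,$$

and write $\lambda_L$ when $\Lambda=\{L\}$.

Consider the controller that sends, in full, a sequence of largest mean reward among those with length in $\Lambda$. Each packet has nonnegative surplus relative to $\lambda_\Lambda$, so the return is at least $\lambda_\Lambda/(1-\gamma)$. For $\Lambda=\{L\}$ this controller is COP with $m=d=L$. For $\Lambda=\{1,\dots,L\}$ it is self-triggered, with a buffer of size $L$.

*Example 1: Replanning loses the floor.* We adapt an example of [3]. In state $A$, the controller may wait for reward $0.1$, or enter a cycle with rewards $0,1,0,1,\dots$ For $\gamma=0.95$, the floor is $\lambda_2=\gamma/(1+\gamma)\approx0.487$.

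Now run COP with $d=5$ and $m=1$. Entering at once scores $\lambda_2\sigma_4$. Waiting one step first scores $0.1+\gamma\lambda_2\sigma_4$, which is larger. Hence COP waits forever and earns $0.1$ per step. □

## III. Closing the loop sooner

### A. Setting

The *reward tree of depth $d$* at $x$ lists the rewards along every sequence of $d$ actions from $x$. A *planner of depth $d$ and period $m$* is any map from such trees to sequences of $m$ actions. It is called at times $0,m,2m,\dots$, and its output is applied in full. The map may depend on $U$, $\gamma$, $\Lambda$ and $m$, but it is the same for all plants and rewards. Its computation is unrestricted. Remark 1 covers planners that also read the states.

A planner *keeps the floor* if its return is at least $\lambda_\Lambda/(1-\gamma)$ in every problem, from every initial state. Let $D(\Lambda,m)$ be the smallest depth at which some planner of period $m$ does so.

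Both locality and the absence of memory matter here. For $m=1$, a controller with memory could store a complete sequence and release it gradually. A controller that knew $\lambda_\Lambda$ could maximize the surplus over the horizons $1,\dots,L$, which is a standard device for monotone maps [11]. Our planners act as state feedback, and they cannot read off $\lambda_\Lambda$, which is an infimum over the whole state space.

### B. Algorithm

Set

$$e=\gcd(\Lambda\cup\{m\}),\qquad j=\max\{L-e,\ m\}.$$

Call a pair $(s,t)$ *admissible* if $s$ and $t$ are multiples of $e$, $0\le s<j\le t$, and $t-s\le L$. Give a sequence of length $t$, together with such a pair, the score

$$I=(1-\theta)\,\ell_s+\theta\,\ell_t,\qquad \theta=\frac{\sigma_j-\sigma_s}{\sigma_t-\sigma_s}\in(0,1]. \tag{1}$$

The score estimates the return up to step $j$ by spreading the rewards between steps $s$ and $t$ evenly over that interval.

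**Algorithm 1** IOP: Interpolated optimistic planning

1. Measure the state $x$.
2. Maximize (1) over all admissible pairs and all sequences.
3. Send the first $m$ actions of a maximizer, wait $m$ steps, and repeat.

IOP has depth $j-e+L$. Since $(1-\theta)\sigma_s+\theta\sigma_t=\sigma_j$, we have, for every level $\lambda$,

$$I-\lambda\sigma_j=(1-\theta)S_s+\theta S_t. \tag{2}$$

Thus IOP maximizes an interpolated surplus at all levels at once, and does not need to know the floor. In Example 1, with $\Lambda=\{2\}$ and $m=1$, it compares mean rewards over one and two steps and enters the cycle immediately.

### C. Analysis

Our main result is the exact depth.

*Theorem 2:* Let $\gamma\in(0,1)$ and $|U|\ge3$. Then

$$D(\Lambda,m)=L-e+\max\{L-e,\ m\}.$$

In particular, for $m<L$,

$$D(\{L\},m)=2\big(L-\gcd(L,m)\big),\qquad D(\{1,\dots,L\},m)=2L-2 .$$

The lower bound holds already for problems with finitely many states. □

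For example, the floor of complete 12-step sequences requires the following depths.

| Period $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Depth | 22 | 20 | 18 | 16 | 22 | 12 | 22 | 16 | 18 | 20 | 22 | 12 |

The second formula measures the value of self-triggering. A controller that chooses its own transmission instants keeps the floor of $\{1,\dots,L\}$ with depth $L$. On any fixed clock, it needs at least $2L-2$.

We first prove sufficiency in a stronger form, in which the network may choose the subsequence lengths.

*Theorem 3:* Let $\lambda=\lambda_\Lambda$. At each transmission, apply the first $m'$ actions of a maximizer of (1), where $m'$ is any positive multiple of $e$ with $m'\le j$, and may vary between transmissions.

(i) If $\gamma<1$, the return from $x$ is at least
$$V_j(x)+\frac{\gamma^j\lambda}{1-\gamma}\qquad\text{and at least}\qquad\frac{\lambda}{1-\gamma}.$$
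It is within $\gamma^j\min\{1/(1-\gamma),\ H/(1-\gamma^L)\}$ of $V^*(x)$, where $H=\sup V^*-\inf V^*$.

(ii) If $\gamma=1$, the long-run average is at least $\lambda$. □

*Proof:* Let $C(x)$ be the maximum of (2) at $x$. We claim that

$$C(x)\ge S_n\quad\text{for every sequence whose length } n\le j \text{ is a multiple of } e. \tag{3}$$

For $n=j$, use the pair $(j-e,j)$. For $n<j$, recall that every state offers a sequence with length in $\Lambda$ and nonnegative surplus. Append such sequences until the total length first reaches or exceeds $j$. The endpoints of the last one form an admissible pair, and the surplus at both is at least $S_n$. This proves (3). In particular $C\ge0$, and clearly $C\le\sigma_j$.

Take a maximizer at $x$, with pair $(s,t)$. By (3), $C(x)\ge S_s$. Since $\theta>0$, it follows that

$$S_t\ge C(x)\ge S_s .$$

Let $x'$ be the state after its first $m'$ actions. We show that

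$$S_{m'}+\gamma^{m'}C(x')\ge C(x). \tag{4}$$

If $t\le j+m'$, apply (3) at $x'$ to the remaining $t-m'$ actions. The left side of (4) is then at least $S_t\ge C(x)$.

Otherwise $t\ge j+m'+e$, so $s\ge t-L\ge m'$, and the pair $(s-m',t-m')$ is admissible at $x'$. Using it with the remaining actions, the left side of (4) is at least

$$(1-\theta')S_s+\theta'S_t,\qquad \theta'=\frac{\sigma_{j+m'}-\sigma_s}{\sigma_t-\sigma_s}\ge\theta .$$

As $S_t\ge S_s$, this is at least $C(x)$, proving (4).

Summing (4), the closed-loop surplus up to any transmission instant $T$ is at least $C(x_0)-\gamma^TC(x_T)$. This gives (ii). By (3), $C(x_0)\ge\max\{0,\ V_j(x_0)-\lambda\sigma_j\}$, which gives the first two bounds in (i).

Finally, let $\bar V=\sup V^*$. We have $V^*\le V_n+\gamma^n\bar V$ for all $n$. Taking $n=L$ gives $\lambda/(1-\gamma)\ge\bar V-H/(1-\gamma^L)$. Taking $n=j$ bounds the gap by $\gamma^j\big(\bar V-\lambda/(1-\gamma)\big)$. The last claim follows, since $\lambda\ge0$ and $\bar V\le1/(1-\gamma)$. ∎

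The bound $\gamma^j/(1-\gamma)$ is weaker than that of COP at the same depth. The gain lies in the other term: multiplied by $1-\gamma$, it is at most $H/L$ for every discount factor. Next, we show that the maximization can be done optimistically.

*Proposition 4:* Let $\gamma<1$. Suppose that, for all $x$ and $n$, the tree $\mathcal T^*(x)$ has at most $c\kappa^n$ nodes of depth $n$. Then a maximizer of (1) can be found with $O(\kappa^{j-e+L})$ expansions if $\kappa>1$, and with $O(jL)$ expansions if $\kappa=1$. □

*Proof:* Run OP from $x$ with target depth $j$. From each expanded node whose depth $s<j$ is a multiple of $e$, run OP again with target depth $L$. This yields the best score through that node for each admissible $t$, namely

$$\ell_s+(\sigma_j-\sigma_s)\,V_{t-s}(x_s)/\sigma_{t-s}.$$

The best of these scores is at least $V_j(x)$, using the pair $(j-e,j)$ on the sequence selected by the first run.

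Rewards are at most 1, so any score with left endpoint at a node of depth $s$ is at most $\ell_s+\sigma_j-\sigma_s=b-\gamma^j/(1-\gamma)$. If the first run did not expand that node, then $b\le V_j(x)+\gamma^j/(1-\gamma)$, and the score is at most $V_j(x)$. Hence we have found a maximizer.

For $\kappa>1$, the first run costs $O(\kappa^j)$, and there are $O(\kappa^{j-e})$ further runs costing $O(\kappa^L)$ each. For $\kappa=1$, there are $O(j)$ further runs costing $O(L)$ each. ∎

We turn to necessity. The idea is to offer an early and a late payment, such that the right choice depends on the floor, and to hide the floor beyond the horizon.

*Proof of the lower bound in Theorem 2:* We use three actions; any others copy the third. Each problem has a small level $\lambda>0$, and surpluses are relative to it.

A *chain* is a path on which only the last transition pays, so it is specified by its length and its return. An *$n$-block of level $\mu$* is a chain of length $n$ and return $\mu\sigma_n$. An *ordinary* block has level $\lambda$, and so has surplus zero. Unless stated otherwise:

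- At the first state of a chain, every action makes the chain's first transition.
- At an inner state, action 1 continues the chain. The other actions *restart*: they make the first transition of a new ordinary $L$-block.

Steps spent on a chain that is never completed are *wasted*. They pay nothing, so they have negative surplus.

Sums of elements of $\Lambda$ reach every multiple of $e$ modulo $m$. We can therefore start with a *lead-in* of ordinary blocks, with lengths in $\Lambda$, that reaches a state $y$ at a time $N$ congruent modulo $m$ to any prescribed multiple of $e$.

*Part 1: depths $d<L+m-e$ fail.* Take $N\equiv m-e$. In problem $i\in\{1,2\}$, action $i$ at $y$ starts an ordinary $L$-block, and the other actions waste one step. These continuations, and all restarts, lead to an endless repetition of ordinary $L$-blocks. Every state starts an ordinary block with length in $\Lambda$, so $\lambda_\Lambda\ge\lambda$.

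The two problems have the same rewards on the first $N+L-1$ transitions of every path. The action at time $N$ is computed at time $N-m+e$, from transitions numbered at most $N-m+e+d<N+L$. So the planner takes the same actions at times $0,\dots,N$ in both problems, and it wastes a step in at least one. All completed chains have surplus zero, so the return there is below $\lambda/(1-\gamma)$.

*Part 2: depths $d<2L-2e$ fail.* By Part 1, we may assume $L-e>m$, so that $L\ge3e$. Put $p=L-2e$ and $q=L-e$. The construction uses only

$$1\le p<q<L,\qquad d<p+L. \tag{5}$$

Fix a small $\lambda_->0$ and define

$$\Delta=\frac{\lambda_-\sigma_{L-q}}{2\sigma_L},\qquad \lambda_+=\lambda_-+\Delta,\qquad \delta=\frac{\Delta(\sigma_q-\sigma_p)}2,$$

$$h_+=\Delta\sigma_L,\qquad h_-=h_++\frac{\Delta(\sigma_p+\sigma_q)}2 .$$

We build two problems. In $\Pi_+$, set $(\lambda,h,w)=(\lambda_+,h_+,L-p)$. In $\Pi_-$, set $(\lambda,h,w)=(\lambda_-,h_-,L-q)$. Both are made of the following pieces.

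1. A lead-in reaches $y$ at a time $N\equiv-w \pmod m$.
2. An *approach* chain of length $w$ and return $\lambda\sigma_w-\gamma^wh$ leads from $y$ to a state $z$. This return is nonnegative, because $h\le2\Delta\sigma_L=\lambda_-\sigma_{L-q}\le\lambda\sigma_w$. A restart inside the approach begins the approach again.
3. At $z$, action 1 starts a chain $P$ of length $p$ and return $\lambda_+\sigma_p+h_+$. Action 2 starts a chain $Q$ of length $q$ and return $\lambda_-\sigma_q+h_-$. Action 3 restarts.
4. A restart at $z$, or fewer than $p$ steps after $z$, begins a *special* $L$-block. It has level $\lambda_+$ in both problems.
5. The chains $P$ and $Q$ and the special blocks are followed by an ordinary $L$-block. Every ordinary block other than those forming the lead-in ends at $y$.

These problems have finitely many states, and their rewards lie in $[0,1]$ if $\lambda_-$ is small enough. The surpluses of the chains available at $z$ are:

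| | $P$ | $Q$ | special block |
|---|---|---|---|
| $\Pi_+$ | $h$ | $h-\delta$ | $0\le h-\delta$ |
| $\Pi_-$ | $h-\delta$ | $h$ | $\Delta\sigma_L\le h-\delta$ |

Call $P$ the *right* choice in $\Pi_+$, and $Q$ the right choice in $\Pi_-$. The approach has surplus $-\gamma^wh$. So the approach followed by the right choice has length $L$ and surplus zero, and this sequence is available at $y$ and at the inner states of the approach. Every other state can start a block with length in $\Lambda$ and level at least $\lambda$. Hence $\lambda_\Lambda\ge\lambda$ in both problems.

Call a *round* the part of a trajectory from one visit to $y$ until the next, or forever if there is none. In a round, at most one of $P$, $Q$ and the special blocks is completed, and only after the approach. By the table and $h\ge\delta$, every round has nonpositive surplus. The surplus is strictly negative if the round wastes a step or does not take the right action at $z$.

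After $z$, ordinary blocks begin at least $p$ steps later. They therefore pay at step $p+L>d$ or later, and $y$ is not reached before then. So the only nonzero rewards in the depth-$d$ tree at $z$ come from $P$, $Q$ and the special blocks, and this tree is the same in both problems. The planner's first action on it is therefore not the right one in at least one problem.

In that problem, either the planner wastes a step before it first reaches $z$, or it reaches $z$ at the transmission instant $N+w$ and chooses wrongly. In both cases, the return is below $\lambda/(1-\gamma)$. ∎

*Example 2: Depth 3 does not keep the floor of $L=3$.* For simplicity take $\gamma=1$, with $m=1$, $p=1$, $q=2$, and rewards in units of $1/42$. At $z$, the planner sees a payment of 20 after one step, 33 after two, or 42 after three.

In $\Pi_+$, the level is 14, and the two approach steps paid 22. Only the early payment avoids a deficit, since $22+20=3\cdot14$ but $22+33<4\cdot14$. In $\Pi_-$, the level is 12, and the single approach step paid 3. Only the second payment avoids a deficit, since $3+33=3\cdot12$ but $3+20<2\cdot12$. The payment of 42 leaves a deficit in both problems, and the planner cannot tell them apart. □

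*Remark 1:* The lower bound persists if the planner also reads the states on the tree, when these may be arbitrary integers. We use the Ramsey argument of Naor and Stockmeyer [12].

Only finitely many depth-$d$ reward trees occur in the problems above. Let each have $n$ nodes. Color an $n$-element set of positive integers by the planner's outputs on all these trees, when the nodes are labeled with its elements in increasing breadth-first order. Ramsey's theorem gives an infinite set whose $n$-element subsets all have the same color. Unroll each problem into an infinite tree, and label it from this set in breadth-first order. On these problems, which now have countably many states, the planner's output depends only on the rewards, so the proof applies. □

## IV. Results for the long-run average reward

From now on, $\gamma=1$, $m=1$, $\Lambda=\{L\}$ and $|U|\ge3$. By Theorem 3, depth $2L-2$ keeps the floor for $L\ge2$. We first show that a smaller depth causes a permanent loss, and find its order.

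Let $\eta(L,d)$ be the infimum of the numbers $\eta$ for which some planner of depth $d$ has long-run average at least $(1-\eta)\lambda_L$ in every problem, from every state.

*Theorem 5:* Let $L\le d\le2L-3$ and $G=2L-1-d$. Then

$$\frac1{70}\Big(\frac GL\Big)^2\le\eta(L,d)\le4\Big(\frac GL\Big)^2. \qquad\square$$

*Proof:* For the lower bound, use $\Pi_\pm$ with $p=L-G$, $q=L-\lfloor G/2\rfloor$, and no lead-in. Condition (5) holds. In one of the problems, the planner chooses wrongly at every visit to $z$.

Each finished round there has surplus at most $-\delta$, plus $-\lambda$ for each wasted step, and has at most $3L$ steps that are not wasted. A round that never finishes has average reward zero. Since $\delta/(3L)\le\lambda$, the long-run average is at most $\lambda-\delta/(3L)$. We have

$$\delta=\frac{\lambda_-\lfloor G/2\rfloor\lceil G/2\rceil}{4L}\ge\frac{\lambda_-G^2}{18L},\qquad \lambda\le\frac54\lambda_- .$$

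Thus $\delta/(3L\lambda)\ge G^2/(70L^2)$, and the bound follows from $\lambda_L\ge\lambda$.

For the upper bound, put $\lambda=\lambda_L$, $a=L-G\ge1$, and

$$\omega_t=(1+1/a)^{a-t},\qquad \nu=\omega_LL/a .$$

Let the planner apply the first action of a sequence maximizing, over all indicated $s$ and $t$, the scores

$$\ell_s+\frac{\nu(a-s)}L(\ell_{s+L}-\ell_s)\quad(1\le s<a),\qquad\qquad \omega_t\ell_t\quad(a\le t\le L).$$

The first formula at $s=0$ agrees with the second at $t=L$, and the depth is $a-1+L=d$. Let $C(x)$ be the maximum. It is bounded, and $C(x)\ge\omega_LV_L(x)\ge\nu a\lambda$.

Let $r$ be the first reward and $x'$ the next state. We claim that $r+C(x')\ge C(x)+\nu\lambda$. There are three cases for the maximizer.

- *First type.* Optimality gives $\ell_{s+L}-\ell_s\ge L\lambda$. At $x'$, use the remaining actions with index $s-1$. The weight on these $L$ rewards grows by $\nu/L$.
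- *Second type, $t>a$.* At $x'$, use index $t-1$. As $r\ge0$ and $\omega_{t-1}\le1$, we get $r+C(x')\ge\omega_{t-1}\ell_t=(1+1/a)C(x)\ge C(x)+\nu\lambda$.
- *Second type, $t=a$.* Here $C(x)=\ell_a$. At $x'$, append an optimal $L$-step sequence to the remaining actions, and use the first formula with $s=a-1$. This adds at least $\nu\lambda$.

Summing the claim, the long-run average is at least $\nu\lambda$. Moreover,

$$\nu\ge(1+G/a)\exp(-G/a)\ge1-G^2/(2a^2).$$

If $G\le L/2$, this gives $1-\nu\le2(G/L)^2$. If $G>L/2$, the stated bound exceeds 1. ∎

So the factor two in depth is not an artifact of demanding the floor exactly. Any fixed smaller factor loses a constant fraction of the floor as $L$ grows.

We finally compare IOP with planners that weight the predicted rewards. Suppose that a constant $g$ and a bounded bias function $h$ satisfy

$$g+h(x)=\max_u\big[\rho(x,u)+h(f(x,u))\big]. \tag{6}$$

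Then $g$ is the optimal long-run average. Put $H=\sup h-\inf h$.

*Theorem 6:* Let $d\ge2$.

(i) In every problem satisfying (6), IOP with $L=\lfloor d/2\rfloor+1$ has depth at most $d$, and its long-run average is within $H/L\le2H/(d+1)$ of $g$.

(ii) Consider a planner that applies the first action of a maximizer of $\sum_{k<d}w_kr_{k+1}$, where $1=w_0\ge\dots\ge w_{d-1}>0$. Over problems satisfying (6) with $H=1$, the supremum of its gap is at least $c_d$, where

$$c_1=1,\qquad c_{d+1}=c_d-c_d^2/4 .$$

These numbers satisfy $c_d\ge3/(d+2)$ and $d\,c_d\to4$. □

*Proof:* Following maximizers in (6) gives $V_L\ge Lg-H$. Hence $\lambda_L\ge g-H/L$, and (i) follows from Theorem 3.

For (ii), we use rewards in $[-1,0]$; adding 1 changes no decision. Set $w_d=0$ and

$$\chi=\sum_{k=0}^{d-1}\frac{(w_k-w_{k+1})^2}{w_k}\le1 .$$

Take states $0,\dots,d-1$ and an absorbing state with reward 0. From each state $k$, an *exit* leads to the absorbing state with reward $-1$. From $k<d-1$, an *advance* leads to $k+1$ with reward $w_{k+1}/w_k-1$. State 0 also has a loop with reward $-\varepsilon$, where $0<\varepsilon<\chi$. All remaining actions are exits. Equation (6) holds with $g=0$, and with $h=1$ at the absorbing state and $h=0$ elsewhere.

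From state 0, a plan that does not begin with the loop advances some $k\le d-1$ times and then exits. It scores $\sum_{i<k}(w_{i+1}-w_i)-w_k=-1$. Looping once and then advancing $d-1$ times scores

$$-\varepsilon+\sum_{k=0}^{d-2}w_{k+1}\Big(\frac{w_{k+1}}{w_k}-1\Big)=-\varepsilon+\chi-1>-1 .$$

So the planner loops forever, with gap $\varepsilon$, which can be arbitrarily close to $\chi$.

We have $\chi=(1-w_1)^2+w_1\chi'$, where $\chi'$ is the same expression for the weights $w_{k+1}/w_1$. Since $\min_v[(1-v)^2+vc]=c-c^2/4$, induction gives $\chi\ge c_d$. The estimates on $c_d$ follow from $1/c_{d+1}-1/c_d=1/(4-c_d)$ and $0<c_d\le1$. ∎

The recursion for $c_d$ is known from optimal Halpern iterations [13]. As $2/(d+1)<3/(d+2)$ for $d\ge2$, IOP has a strictly better worst case than every such weighting, at every such depth. For the geometric weights of COP, with planning discount $\beta$, the proof gives a gap of at least $1-\beta+\beta^d$.

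*Remark 2:* The bound in (i) also holds for finite stochastic decision processes whose optimality equation has a solution with constant gain. Let $\mathcal B$ be the Bellman operator, $V_L=\mathcal B^L0$, and $\lambda=\min V_L/L\ge g-H/L$. Define

$$W_s=\mathcal B^s\Big(\frac{L-1-s}L\,V_L\Big),\quad 0\le s\le L-1,\qquad C=\max_sW_s .$$

At $x$, choose $s$ attaining $C(x)$, and apply an action $u$ attaining the outermost maximization in $W_s(x)$. Write $\mathcal B_u$ for the Bellman operator of that action. For $s\ge1$, monotonicity gives $\mathcal B_uW_{s-1}(x)\ge W_s(x)+\lambda$. For $s=0$, we have $\mathcal B_uW_{L-1}(x)=V_L(x)\ge W_0(x)+\lambda$. Hence $\mathcal B_uC(x)\ge C(x)+\lambda$, and the expected long-run average is at least $\lambda$.

The lookahead depth is $2L-2$, but $O(L^2)$ applications of $\mathcal B$ are used. The improvement over [7] is thus in depth, not in iteration count. □

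## V. Conclusions

For memoryless planners on deterministic plants, the cost of closing the loop sooner can be stated exactly. Keeping the floor of $L$-step sequences with a period $m<L$ takes depth $2(L-\gcd(L,m))$, and keeping the floor of self-triggered sequences of length up to $L$ takes depth $2L-2$. Interpolated optimistic planning attains both, and tolerates varying subsequence lengths.

Two constants remain undetermined: the one in Theorem 5, and the best possible one in Theorem 6(i) among all memoryless planners. The lower bounds also use three actions, and we have not settled the case of two.
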